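\documentclass[12pt]{article}
\usepackage[small]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{noitemsep,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Est}{\mathcal{A}_{\mathsf{Shift}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A Short Proof of the Quadratic Speed-up in\\ Infinite Variance Quantum Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet, Szegedy and Wang showed that, given the code for a random variable $X$ and a bound $\bE[|X|^{1+\delta}]\le C$ with $0<\delta\le 1$, a quantum algorithm can estimate $\bE[X]$ to within $\epsilon$ with probability $4/5$ from $\calO(C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta})$ samples, where the constant depends on $\delta$. Their proof is a reduction to the mean estimation theorem of Kothari and O'Donnell. We give a short proof of the same statement from first principles. The algorithm is a single run of phase estimation on the Kothari--O'Donnell operator with one added instruction, a conditional cyclic shift of the counter. With this shift, one explicit formula tracks the whole computation, with an error that does not grow with the number of steps. The proof needs no spectral analysis, binary search or median trick.
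\end{abstract}

\section{Introduction}

Monte Carlo methods estimate an expected value by sampling, and their cost depends on the tails of the distribution. With bounded variance, error $\epsilon$ takes on the order of $\epsilon^{-2}$ classical samples. Models in finance and network traffic often have no finite variance, only a finite moment of some order $1+\delta<2$, and the cost then rises to $\epsilon^{-(1+\delta)/\delta}$.

A quantum computer that can run the sampler in superposition does quadratically better. Heinrich \cite{Hei02} studied moment conditions under the uniform distribution, and Montanaro \cite{Mon15} treated general samplers of bounded variance. Both cut the range into dyadic pieces and apply amplitude estimation \cite{BHMT02} to each, which loses logarithmic factors when $\delta=1$. Wu, Guan, Aggarwal and Wang \cite{WGAW23} treated heavy-tailed samplers, also up to logarithmic factors. Kothari and O'Donnell \cite{KO23} removed these factors for finite variance. Blanchet, Szegedy and Wang \cite{BSW24} then obtained the optimal rate for every $\delta\in(0,1]$, given a bound on the $(1+\delta)^{\text{th}}$ moment, by truncating the variable and calling \cite{KO23}. The recent extension to random vectors \cite{LLAZL26} likewise calls a finite variance estimator.

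The truncation takes a few lines, so the difficulty of the theorem in \cite{BSW24} lies in the part of \cite{KO23} that it needs. That part has two layers. First, a spectral analysis of a Grover operator with complex phases gives a test that separates $|\bE[X]|\le\epsilon/2$ from $\epsilon\le|\bE[X]|\le2\epsilon$ when $\bE[X^2]\le 1$. Second, a binary search turns the test into an estimator, with failure probabilities scheduled across the stages so that no $\log\log$ factor appears. Tang \cite{Tan25} gave another spectral analysis and a more direct estimator, which also works in stages of increasing accuracy.

In this paper we replace both layers with an identity for one application of the operator (Lemma \ref{lem:one}) and an identity for the whole circuit (Lemma \ref{lem:all}). They show that the circuit approximately prepares a Fourier state whose frequency is exactly the arctangent of the mean of the truncated, rescaled variable. One measurement finishes the algorithm.

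Several ingredients are borrowed. The truncation is the one in \cite{BSW24}. The operator, and the idea of rotating $1+iy$ to $1-iy$, are from \cite{KO23}. The last measurement and its tail bound are those of standard phase estimation \cite{CEMM98,BHMT02}. Lemma \ref{lem:one} says that the operator is a \emph{transducer} in the sense of Belovs, Jeffery and Yolcu \cite{BJY24}. The idea of passing a small `catalyst' vector between the branches of a superposition, without ever preparing it, is due to \cite{BY23,BJY24}. Related transducers built on Cayley transforms appear in Hamiltonian simulation \cite{CGWZ26,BRSL26,LW26}, and \cite{CAG26} converts a different mean estimator into a transducer. What we add is the reading of the Kothari--O'Donnell operator as an exact transducer for the mean, and a circuit in which the counter of phase estimation also carries the catalyst. We have not seen either elsewhere. The proof assumes no result from the works above.

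\section{Quantum Monte Carlo under a moment bound}

Let $X=v(\calA)$ be the real-valued output of a randomized or quantum algorithm $\calA$. Our goal is Theorem 1 of \cite{BSW24}, which reads as follows.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$ and $C,\epsilon>0$ be given, together with the code $\calA$ for a random variable $X$ with $\bE[|X|^{1+\delta}]\le C$. There is a quantum algorithm that takes $\calO\left(C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta}\right)$ samples and, with probability at least $4/5$, returns a number within $\epsilon$ of $\bE[X]$. The constant in $\calO$ depends only on $\delta$.
\end{theorem}

\begin{remark}
Our proof gives the constant as an absolute multiple of $2^{1/2\delta}$. The algorithm is one circuit, fixed in advance, that is measured only at the end.
\end{remark}

\section{The Model}

We access $X$ as in \cite{KO23,BSW24}. The code provides a unitary $\calP$ on a \emph{work register}, which prepares
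\[
\psi=\calP\ket{\vec 0}=\sum_{\omega\in\Omega}\sqrt{p(\omega)}\,\ket{\omega}\ket{\text{garbage}_\omega},
\]
where $p(\omega)$ is the probability of the outcome $\omega$. It also provides a unitary $\calX$ that writes the value into an ancilla, $\calX\ket{\omega}\ket{0}=\ket{\omega}\ket{X(\omega)}$. A \emph{sample} is one use of $\calP$, $\calX$ or their inverses, possibly controlled. Gates that do not involve the code are not counted.

For a known real function $g$, we identify the random variable $Y=g(X)$ with the operator that multiplies $\ket\omega$ by $Y(\omega)$. Thus
\[
\langle\psi,Y\psi\rangle=\bE[Y],\qquad \|Y\psi\|^2=\bE[Y^2].
\]

\noindent{\bf The Kothari--O'Donnell operator.} Let $\Pi=\calP\ket{\vec0}\bra{\vec0}\calP^\dagger$ be the projection onto $\psi$, and put
\[
U=(2\Pi-I)\,\frac{1-iY}{1+iY}.
\]
The right factor is a phase determined by $X(\omega)$, so it takes one use each of $\calX$ and $\calX^\dagger$. The left factor takes one use each of $\calP^\dagger$ and $\calP$.

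\medskip
\noindent{\bf Infinite random variables.} We only apply $U$ to a truncation of $X$, so $Y$ is always bounded. No step depends on the size of $\Omega$, and the proof is the same for infinite $\Omega$ whenever the unitaries above are supplied.

\section{Background on moments}

Suppose $\bE[|X|^{1+\delta}]\le C$. Set $y=(2C/\epsilon)^{1/\delta}$ and $Z=X\cdot\mathbb I(|X|\le y)$. Pointwise, $|X-Z|\le y^{-\delta}|X|^{1+\delta}$ and $Z^2\le y^{1-\delta}|X|^{1+\delta}$. Taking expectations gives
\begin{equation}\label{eq:trunc}
\bigl|\bE[X]-\bE[Z]\bigr|\le\frac{\epsilon}{2},\qquad \bE[Z^2]\le\frac{\epsilon y}{2}.
\end{equation}

\section{The Upper Bound}

We begin with the algorithm. Let $n$ be odd, and adjoin a \emph{counter} with basis $\ket0,\dots,\ket{n-1}$ and cyclic shift $S\ket j=\ket{(j+1)\bmod n}$. For real $\alpha$ let
\[
f_\alpha=\frac1{\sqrt n}\sum_{j=0}^{n-1}e^{2i\alpha j}\ket j .
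\]
The vectors $f_\alpha$ with $\alpha\in\frac{\pi}{n}\mathbb Z$ and $|\alpha|<\pi/2$ form the Fourier basis of the counter.

\medskip
\noindent{\bf Algorithm $\Est(Y,n)$.}
\begin{enumerate}
\item Prepare $f_0\otimes\psi$.
\item For $t=0,1,\dots,n-1$, perform \emph{round $t$}:
\begin{enumerate}
\item controlled on the counter value $j$ being at most $t$, apply $U$;
\item apply $I\otimes\Pi+S\otimes(I-\Pi)$, which shifts the counter on the part of the state whose work register is orthogonal to $\psi$.
\end{enumerate}
\item Measure the counter in the Fourier basis. On outcome $f_\alpha$, return $\tan\alpha$.
\end{enumerate}
\medskip

The controlled reflection in (a) and the unitary in (b) are both fixed gates conjugated by $\calP$, so together they take two samples. The algorithm therefore takes $4n+1$ samples in all.

For the analysis, let $\mu$ and $\sigma$ be the mean and standard deviation of $Y$, and define
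\[
\theta=\arctan\mu,\qquad \lambda=\frac{1-i\mu}{1+i\mu}=e^{-2i\theta},\qquad w=\frac{i(Y-\mu)\psi}{1+i\mu}.
\]
Then $w$ is orthogonal to $\psi$, and $\|w\|\le\sigma$.

\begin{lemma}\label{lem:one}
$U(\psi+w)=\lambda\psi+w$.
\end{lemma}

\begin{proof}
The right factor of $U$ maps
\[
\psi+w=\frac{(1+iY)\psi}{1+i\mu}\qquad\text{to}\qquad\frac{(1-iY)\psi}{1+i\mu}=\lambda\psi-w .
\]
The left factor fixes $\psi$ and negates $w$.
\end{proof}

\begin{lemma}\label{lem:all}
After Step 2, the state of $\Est(Y,n)$ is within distance $2\sigma$ of $\lambda^n f_\theta\otimes\psi$.
\end{lemma}

\begin{proof}
For $0\le t\le n$, with residues taken in $\{0,\dots,n-1\}$, define
\begin{equation}\label{eq:phi}
\Phi_t=\frac1{\sqrt n}\sum_{j=0}^{n-1}\ket j\otimes\left(\lambda^{\max(t-j,\,0)}\,\psi+\lambda^{(t-j)\bmod n}\,w\right).
\end{equation}
We claim that round $t$ maps $\Phi_t$ exactly to $\Phi_{t+1}$. For $j\le t<n$ the vector in parentheses is $\lambda^{t-j}(\psi+w)$. By Lemma \ref{lem:one}, instruction (a) multiplies its $\psi$-term by $\lambda$ and leaves its $w$-term alone. For $j>t$, instruction (a) does nothing. So after (a), the $\psi$-terms are those of $\Phi_{t+1}$ and the $w$-terms are still those of $\Phi_t$. Instruction (b) fixes the $\psi$-terms and moves each $w$-term from $j$ to $(j+1)\bmod n$. This gives the $w$-terms of $\Phi_{t+1}$, because their coefficients depend only on $(t-j)\bmod n$. The claim follows.

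For every $t$, the sum of the $w$-terms in \eqref{eq:phi} has norm $\|w\|\le\sigma$. Hence $\Phi_0$ is within $\sigma$ of the initial state $f_0\otimes\psi$, and by unitarity $\Phi_n$ is within $\sigma$ of the final state. Also, $\Phi_n$ is within $\sigma$ of the sum of its $\psi$-terms, which is $\lambda^nf_\theta\otimes\psi$ since $\lambda^{n-j}=\lambda^ne^{2i\theta j}$.
\end{proof}

It remains to read off $\theta$. This is the usual calculation for phase estimation.

\begin{lemma}\label{lem:read}
If $\bE[Y^2]\le1/400$ and $n>50$ is odd, then with probability at least $4/5$ the output of $\Est(Y,n)$ is within $20\pi/n$ of $\mu$.
\end{lemma}

\begin{proof}
We have $\sigma\le1/20$ and $|\theta|\le|\mu|\le1/20$. Suppose first that the measured state is exactly $\lambda^nf_\theta\otimes\psi$. Summing a geometric series, an outcome $\alpha\ne\theta$ has probability
\[
|\langle f_\alpha,f_\theta\rangle|^2\le\frac{1}{n^2\sin^2(\alpha-\theta)}\le\frac{4}{n^2(\alpha-\theta)^2},
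\]
where we used $|\sin x|\ge|x|/2$ for $|x|\le\pi/2+1/20$. Call $\alpha$ \emph{bad} if $|\alpha-\theta|\ge10\pi/n$. For each integer $m$, at most two outcomes satisfy $m\le n|\alpha-\theta|/\pi<m+1$. So the bad outcomes have total probability at most $\sum_{m\ge10}8/(\pi m)^2<1/9$.

In other words, the projection of $\lambda^nf_\theta\otimes\psi$ onto the bad outcomes has norm less than $1/3$. By Lemma \ref{lem:all} and the triangle inequality, the actual outcome is bad with probability at most $(1/3+1/10)^2<1/5$.

If $\alpha$ is not bad, then $|\alpha|\le\pi/5+1/20<\pi/4$. The tangent is $2$-Lipschitz on $[-\pi/4,\pi/4]$, so $|\tan\alpha-\mu|\le2|\alpha-\theta|<20\pi/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $C\le\epsilon^{1+\delta}$, then $|\bE[X]|\le C^{1/(1+\delta)}\le\epsilon$ by Jensen's inequality, and we return $0$ without sampling. Otherwise take $y$ and $Z$ as in \eqref{eq:trunc} and put $s=\sqrt{\epsilon y/2}$, so that
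\[
\frac s\epsilon=2^{(1-\delta)/2\delta}\,C^{1/2\delta}\epsilon^{-(1+\delta)/2\delta}>1 .
\]
Let $Y=Z/(20s)$, and let $n$ be the least odd integer that is at least $800\pi s/\epsilon$. Return $20s$ times the output of $\Est(Y,n)$.

By \eqref{eq:trunc} we have $\bE[Y^2]\le1/400$. By Lemma \ref{lem:read}, with probability at least $4/5$ the returned value is within $400\pi s/n\le\epsilon/2$ of $\bE[Z]$, and hence within $\epsilon$ of $\bE[X]$. The number of samples is $4n+1=\calO(s/\epsilon)$.
\end{proof}

\section{The role of the shift; Takeaway}

Without instruction (b), $\Est$ is ordinary phase estimation for $U$, and it measures an eigenvalue of $U$. The relevant eigenvalue is close to $\lambda$ but in general not equal to it.

\medskip
\noindent{\bf A two-point distribution.} Let $Y$ take the values $0$ and $a>0$ with equal probability, on a two-point space. The reflection $2\Pi-I$ swaps the two points, so $U^2=e^{-2i\arctan a}I$ and the eigenvalues of $U$ are $\pm e^{-i\arctan a}$. The one near $1$ corresponds to the output
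\[
\tan\left(\tfrac12\arctan a\right)=\frac{a}{1+\sqrt{1+a^2}}\;\ne\;\frac a2=\mu .
\]
This bias does not shrink as $n$ grows. Estimators based on the spectrum of $U$ deal with it by repeatedly recentering the variable.

\medskip
\noindent{\bf Conclusion.} Lemma \ref{lem:one} holds with the exact phase $\lambda$. It is not an eigenvalue equation, because $\psi$ gains the phase and $w$ does not. But in phase estimation the next branch of the counter is running one application of $U$ behind, so the $w$ left over in one branch has just the phase that the next branch needs. Instruction (b) hands it over. The vector $w$ is never prepared, and omitting it costs $\sigma$ once at the start and once at the end, whatever the value of $n$.

We have used the given bound $C$ to rescale the variable. We do not reprove the full theorem of \cite{KO23}, which needs no prior bound on the variance; Theorem \ref{thm:main} does not require it. For the matching lower bound, see \cite[Section 6]{BSW24}.

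\end{document}
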